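# ONLINE JOINT GRADIENT DESCENT: A CORRECTED REGRET BOUND AND A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online Joint Gradient Descent (OJGD) was recently proposed for Online Multi-objective Convex Optimization (OMCO), with a regret bound derived from strong duality and two separate telescoping computations. In this paper, we give a shorter analysis. The bound cannot be proved exactly as printed, because it is false: with two objectives and parameters in the recommended range, OJGD can suffer linear regret. We prove a corrected bound in a few lines, for the same algorithm and under the same assumptions. It differs from the printed bound in two places, and counterexamples show that neither change can be dropped. Moreover, when the trade-off factor grows with time, we control the weights by the triangle inequality, without analyzing their regret. This recovers the printed bound verbatim for all sufficiently long horizons and improves its rate from $O(T^{1/2+2\tau})$ to $O(T^{1/2+\tau})$.

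## 1 INTRODUCTION

In Online Convex Optimization (OCO), a learner commits to decisions before seeing their convex losses and is compared with the best fixed decision (Zinkevich, 2003; Hazan, 2022). In OMCO, each loss is a vector of $p$ objectives. Anonymous (2026), which we call the source paper, measures regret by the largest amount by which one fixed decision beats the learner in every objective. Its algorithm, OJGD, descends along a weighted sum of the gradients. The weights move toward the objectives with large losses and are pulled back to their initial value with strength $\alpha_t=Ft^\tau$, where $F$ bounds each loss.

The main theorem of the source paper, its Theorem 3, bounds the regret of OJGD. The proof rewrites the regret through Slater's condition and the KKT conditions. It then carries out one telescoping computation for the decisions and another, with a case distinction, for the weights. We therefore ask: *How little is needed to bound the regret of OJGD?*

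In this paper, we show that one elementary inequality for projected steps is enough. We also show that the printed statement has to be amended first. Our contributions are the following.

- **Short proof of a corrected bound.** Theorem 1 covers every $\tau\geqslant0$, every horizon and all non-increasing stepsizes. Its proof uses no duality and no case distinction.

- **Direct control of the weights.** For $\tau>0$, Theorem 2 confines the weights near their initial value by the triangle inequality. It gives a better rate, and it gives the printed bound beyond a horizon that depends only on $p$ and $\tau$.

- **Counterexamples to the printed bound.** Proposition 1 refutes the printed theorem for every $\tau\in[0,1/4)$, which is the whole range the source paper recommends. Proposition 2 exhibits a second, independent error in one constant.

## 2 RELATED WORKS

**Online multi-objective convex optimization.** The closest work is the source paper, whose Appendix D.2 is the only earlier analysis of OJGD that we know. We keep its comparison with the initial weights. In Theorem 1 we also keep its idea of letting the regularizer pay for the comparator's loss. Earlier, Jiang et al. (2023) regularized the weights with an $L_1$ penalty and showed that unregularized min-norm weights can cause linear regret. Xu & Klabjan (2023) bounded Pareto regret in bandits by the regret of any one objective, and Guan & Xu (2026) stated the same comparison for any fixed weighted average. We use this observation in place of strong duality.

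**Projected gradient methods.** Lemma 1 is the inequality behind the analysis of Zinkevich (2003), and we include its proof. Using one online method for both players of a minimax problem is standard; see Liu et al. (2026) for the multi-objective case. The weight update of OJGD can also be read as a noisy subgradient method for the distance to the initial weights. Such methods are known to tolerate bounded noise at a sharp minimum (Nedić & Bertsekas, 2010; Johnstone & Moulin, 2017, Section 11.1). Theorem 2 uses a particularly simple instance of this phenomenon.

## 3 ONLINE MULTI-OBJECTIVE CONVEX OPTIMIZATION

All norms are Euclidean, $\Pi_K$ is the projection onto a closed convex set $K$, and $a_+=\max\{a,0\}$. We write $[p]=\{1,\dots,p\}$, $\boldsymbol e$ for the all-ones vector, and $\Lambda$ for the probability simplex in $\mathbb R^p$, whose diameter is at most $\sqrt2$. At round $t\in[T]$, the learner plays $\boldsymbol x_t\in X$ and then observes $\boldsymbol F_t=(F_t^1,\dots,F_t^p)$.

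**Assumption 1.** *The set $X\subset\mathbb R^n$ is non-empty, convex and compact, with diameter at most $D$.*

**Assumption 2.** *Each $F_t^i$ is convex and differentiable, with $\|\nabla F_t^i\|\leqslant G$ and $|F_t^i|\leqslant F$ on $X$, where $F>0$.*

**Definition 1** (Anonymous, 2026). *The regret $R_T$ is the largest $\delta\in\mathbb R$ such that $\sum_t\boldsymbol F_t(\boldsymbol x_t)-\delta\boldsymbol e\geqslant\sum_t\boldsymbol F_t(\boldsymbol x)$ for some $\boldsymbol x\in X$.*

Read one coordinate at a time, the definition says that

$$R_T=\max_{\boldsymbol x\in X}\min_{i\in[p]}\sum_{t=1}^T\big(F_t^i(\boldsymbol x_t)-F_t^i(\boldsymbol x)\big).\tag{1}$$

## 4 ONLINE JOINT GRADIENT DESCENT ALGORITHM

In this section, we recall the algorithm and its printed bound, and then prove our two theorems.

### 4.1 THE ALGORITHM AND THE PRINTED BOUND

Fix $\boldsymbol x_1\in X$ and $\boldsymbol\lambda_1\in\Lambda$. Let $r_t=\|\boldsymbol\lambda_1-\boldsymbol\lambda_t\|$, and let $\Delta_t=(\boldsymbol\lambda_1-\boldsymbol\lambda_t)/r_t$, with $\Delta_t=\boldsymbol0$ if $r_t=0$. OJGD performs the updates

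$$\begin{aligned}
\boldsymbol x_{t+1}&=\Pi_X(\boldsymbol x_t-\eta_t^p\boldsymbol g_t),&\boldsymbol g_t&=\textstyle\sum_{i}\lambda_t^i\nabla F_t^i(\boldsymbol x_t),\\
\boldsymbol\lambda_{t+1}&=\Pi_\Lambda(\boldsymbol\lambda_t+\eta_t^d\boldsymbol h_t),&\boldsymbol h_t&=\boldsymbol F_t(\boldsymbol x_t)+\alpha_t\Delta_t.
\end{aligned}$$

The superscripts on the stepsizes are labels. The following condition is omitted from the statement in the source paper, but its proof relies on it.

**Assumption 3.** *The sequences $\eta_t^p$ and $\eta_t^d$ are positive and non-increasing.*

Theorem 3 of the source paper asserts that $R_T\leqslant U_T$ whenever $\alpha_t=Ft^\tau$ with $\tau\geqslant0$, where

$$U_T:=P_T+\frac{\sqrt2}{2\eta_T^d}+2pF^2\sum_{t=1}^T\eta_t^dt^{2\tau},\qquad P_T:=\frac{D^2}{2\eta_T^p}+\frac{G^2}{2}\sum_{t=1}^T\eta_t^p.$$

We call this the *printed bound*. The *recommended stepsizes* are $\eta_t^p=D/(G\sqrt t)$ and $\eta_t^d=1/(F\sqrt t)$.

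### 4.2 PERFORMANCE ANALYSIS

**Lemma 1** (Zinkevich, 2003). *Let $K$ be closed and convex, $\boldsymbol z_1\in K$, and $\boldsymbol z_{t+1}=\Pi_K(\boldsymbol z_t+\eta_t\boldsymbol v_t)$ with $\eta_t$ positive and non-increasing. If every point of $K$ is within distance $d$ of $\boldsymbol z\in K$, then*

$$\sum_{t=1}^T\boldsymbol v_t^\top(\boldsymbol z-\boldsymbol z_t)\leqslant\frac{d^2}{2\eta_T}+\frac12\sum_{t=1}^T\eta_t\|\boldsymbol v_t\|^2.$$

*Proof.* Put $a_t=d^2-\|\boldsymbol z_t-\boldsymbol z\|^2\in[0,d^2]$ and $1/\eta_0=0$. Expanding $\|\boldsymbol z_{t+1}-\boldsymbol z\|^2\leqslant\|\boldsymbol z_t+\eta_t\boldsymbol v_t-\boldsymbol z\|^2$ gives

$$2\boldsymbol v_t^\top(\boldsymbol z-\boldsymbol z_t)-\eta_t\|\boldsymbol v_t\|^2\leqslant\frac{a_{t+1}-a_t}{\eta_t}\leqslant\frac{a_{t+1}}{\eta_t}-\frac{a_t}{\eta_{t-1}}.$$

The right-hand sides sum to $a_{T+1}/\eta_T\leqslant d^2/\eta_T$. $\square$

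**Lemma 2.** *Under Assumptions 1–3, let $\boldsymbol x$ attain the maximum in (1). Then*

$$R_T\leqslant P_T+\sum_{t=1}^T(\boldsymbol\lambda_1-\boldsymbol\lambda_t)^\top\big(\boldsymbol F_t(\boldsymbol x_t)-\boldsymbol F_t(\boldsymbol x)\big).$$

*Proof.* A minimum is at most an average, so $R_T\leqslant\sum_t\boldsymbol\lambda_1^\top(\boldsymbol F_t(\boldsymbol x_t)-\boldsymbol F_t(\boldsymbol x))$. Convexity and Lemma 1, with $\boldsymbol v_t=-\boldsymbol g_t$ and $\|\boldsymbol g_t\|\leqslant G$, give $\sum_t\boldsymbol\lambda_t^\top(\boldsymbol F_t(\boldsymbol x_t)-\boldsymbol F_t(\boldsymbol x))\leqslant\sum_t\boldsymbol g_t^\top(\boldsymbol x_t-\boldsymbol x)\leqslant P_T$. The two inequalities together prove the claim. $\square$

The corrected bound involves two constants. Let $\rho=\max_{\boldsymbol\lambda\in\Lambda}\|\boldsymbol\lambda-\boldsymbol\lambda_1\|\leqslant\sqrt2$. Let $B$ be any number such that every loss vector $\boldsymbol F_t(\boldsymbol x)$ is within distance $B$ of the line $\mathbb R\boldsymbol e$. Assumption 2 always allows $B=\sqrt pF$.

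**Theorem 1.** *Under Assumptions 1–3, let $\tau\geqslant0$ and $\alpha_t=Ft^\tau$, or more generally $0\leqslant\alpha_t\leqslant\sqrt pFt^\tau$. Then, for every $T$,*

$$R_T\leqslant P_T+\frac{\rho^2}{2\eta_T^d}+2pF^2\sum_{t=1}^T\eta_t^dt^{2\tau}+\rho\sum_{t=1}^T(B-\alpha_t)_+.\tag{2}$$

*Proof.* The vector $\boldsymbol\lambda_1-\boldsymbol\lambda_t$ is orthogonal to $\boldsymbol e$, has norm $r_t\leqslant\rho$, and has inner product $r_t$ with $\Delta_t$. Hence

$$(\boldsymbol\lambda_1-\boldsymbol\lambda_t)^\top\big(\boldsymbol F_t(\boldsymbol x_t)-\boldsymbol F_t(\boldsymbol x)\big)\leqslant\boldsymbol h_t^\top(\boldsymbol\lambda_1-\boldsymbol\lambda_t)+(B-\alpha_t)r_t.$$

Insert this into Lemma 2, and apply Lemma 1 with $\boldsymbol z=\boldsymbol\lambda_1$, $d=\rho$ and $\|\boldsymbol h_t\|\leqslant2\sqrt pFt^\tau$. $\square$

**Corollary 1.** *Under Assumptions 1–3, suppose that $\rho^2\leqslant\sqrt2$. This holds for equal initial weights, where $\rho^2=1-1/p$. Then $R_T\leqslant U_T$ for all $T$ and all $\tau\geqslant0$ in each of the following settings:*

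1. *$\alpha_t=Ft^\tau$, and $F$ bounds the norms $\|\boldsymbol F_t(\boldsymbol x)\|$;*
2. *$\alpha_t=Ft^\tau$, the losses are non-negative, and $p\leqslant4$;*
3. *$\alpha_t=\sqrt pFt^\tau$.*

*Proof.* Take $B=F$, $B=\sqrt pF/2$ and $B=\sqrt pF$, respectively. For the second, measure the distance to $(F/2)\boldsymbol e$. In each setting, the last sum in (2) vanishes. $\square$

**Remark 1.** *For $\alpha_t=Ft^\tau$ with $\tau>0$ and $B=\sqrt pF$, only the rounds $t<p^{1/(2\tau)}$ contribute to the last sum in (2), so it is bounded independently of $T$. The sublinear rate that the source paper claims for the recommended stepsizes is therefore valid for $0<\tau<1/4$. It fails at $\tau=0$ (Proposition 1).*

### 4.3 DYNAMICS OF THE WEIGHTS

For $\tau>0$, there is a different argument that does not use Theorem 1. The pull toward $\boldsymbol\lambda_1$ eventually exceeds any possible loss vector, so the weights are driven toward $\boldsymbol\lambda_1$ whatever the decisions are. OJGD is then a perturbation of gradient descent with fixed weights.

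**Theorem 2.** *Under Assumptions 1–3, let $\alpha_t=Ft^\tau$ with $\tau>0$, and put $t_0=\lceil2(9\sqrt p)^{1/\tau}\rceil$. Then, for every $T$,*

$$R_T\leqslant P_T+\frac1{2\eta_T^d}+2^{\tau+3}\sqrt pF^2\sum_{t=t_0}^T\eta_t^dt^\tau+6\sqrt pFt_0.\tag{3}$$

*In particular, the printed bound $R_T\leqslant U_T$ holds whenever $T\geqslant49t_0^2$.*

*Proof.* Write $M=\sqrt pF$ and $\eta_t=\eta_t^d$. Lemma 2 gives $R_T\leqslant P_T+2M\sum_tr_t$. Since $\boldsymbol\lambda_t+\eta_t\alpha_t\Delta_t-\boldsymbol\lambda_1=(\eta_t\alpha_t-r_t)\Delta_t$, and the projection does not increase the distance to $\boldsymbol\lambda_1$, the triangle inequality gives

$$r_{t+1}\leqslant|r_t-\eta_t\alpha_t|+\eta_tM.$$

For $t_0\leqslant t\leqslant T$ we have $\alpha_t\geqslant9M$, and hence $r_{t+1}\leqslant\max\{r_t-c,\,2\eta_t\alpha_t\}$ with $c=8M\eta_T$. Iterating from round $s\geqslant t_0$, where $r_s\leqslant\sqrt2$, we obtain

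$$r_k\leqslant\max\{\sqrt2-cs,\ 2\eta_sF(2s)^\tau\}\qquad\text{for }k\in\{2s,2s+1\},\ k\leqslant T.\tag{4}$$

Use $r_k\leqslant\sqrt2$ for $k<2t_0$, and note that $\sum_{s\geqslant1}(\sqrt2-cs)_+\leqslant\int_0^\infty(\sqrt2-cs)_+\,ds=1/c$. Then

$$\sum_{k=1}^Tr_k\leqslant3t_0+\frac2c+2^{\tau+2}F\sum_{s=t_0}^T\eta_ss^\tau.$$

Multiplying by $2M$ proves (3).

Finally, $2^{\tau+3}\sqrt p\leqslant t^\tau$ for $t\geqslant t_0$, so the third term of (3) is at most half of the last term of $U_T$. Thus $U_T$ exceeds the right-hand side of (3) by at least

$$\frac{\sqrt2-1}{2\eta_T}+M^2T\eta_T-6Mt_0\geqslant M\big(0.9\sqrt T-6t_0\big),$$

by the arithmetic–geometric mean inequality. This is non-negative when $\sqrt T\geqslant7t_0$. $\square$

**Remark 2.** *With the recommended stepsizes and fixed $p$ and $\tau>0$, (3) gives $R_T=O(T^{1/2+\tau})$, and (4) gives $\|\boldsymbol\lambda_T-\boldsymbol\lambda_1\|=O(T^{\tau-1/2})$. Hence, throughout $0<\tau<1/2$, the regret is sublinear and the weights converge to $\boldsymbol\lambda_1$. The threshold $t_0$ is large and we have not optimized it, so (2) is the more useful bound at moderate horizons.*

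## 5 COUNTEREXAMPLES

In this section, we show that both differences between (2) and the printed bound are needed. They correspond to two steps in Appendix D.2 of the source paper. Its case 2 bounds $-(\boldsymbol\lambda_1-\boldsymbol\lambda_t)^\top\boldsymbol F_t(\boldsymbol x^*)$ by $Fr_t$, whereas Assumption 2 yields only $\sqrt pFr_t$. Its inequality (22) bounds $r_t^2$ by $\sqrt2$, whereas $r_t^2$ can equal $2$.

Both examples use affine losses on $X=[0,1]$, satisfy Assumptions 1–3, and take $\alpha_t=Ft^\tau$. Their proofs are in Appendix A.

**Proposition 1.** *Let $0\leqslant\tau<1/4$, let $T$ be an even perfect square, and put $p=2\lceil T^{2\tau}\rceil$. Take $D=G=F=1$, $x_1=0$, equal initial weights, $\eta_t^p=1/\sqrt t$ and $\eta_t^d=2/(p\sqrt t)$. There are losses for which*

$$R_T\geqslant T/8-\sqrt T,\qquad\text{whereas}\qquad U_T\leqslant11\,T^{1/2+2\tau}=o(T).$$

Thus the last sum in (2) cannot be dropped. For $\tau=0$, the example has two objectives and exactly the recommended stepsizes. At $T=10^4$ it gives $R_T\geqslant1150$ and $U_T\leqslant1100$. For $\tau>0$, the number of objectives grows with $T$, which is consistent with Theorem 2.

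**Proposition 2.** *Let $p=2$, $\tau=0$, $F=\sqrt2$, $x_1=0$ and $\boldsymbol\lambda_1=(1,0)$. For every integer $N\geqslant1$ and $T=2N+1$, there are stepsizes and losses with $\|\boldsymbol F_t(x)\|\leqslant F$ for which $\eta_T^d=1/N$ and*

$$R_T\geqslant N+1,\qquad\text{whereas}\qquad U_T\leqslant N/\sqrt2+3\sqrt T+24.$$

Here (2), with $B=F$ and $\rho^2=2$, gives $R_T\leqslant N+O(\sqrt N)$. The coefficient $\rho^2/2$ is therefore attained, and it cannot be replaced by $\sqrt2/2$ even when $F$ bounds the norms of the loss vectors.

## 6 CONCLUSIONS

In this paper, we showed that the printed regret bound for OJGD is false, and we proved a corrected bound from a single inequality for projected steps. For $\tau>0$, a direct argument for the weights gave a better rate and recovered the printed bound at all sufficiently long horizons. We have not determined whether this restriction on the horizon can be removed when $\tau\geqslant1/4$, a range in which the printed bound is at least linear for the recommended stepsizes.

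## A OMITTED PROOFS FOR THE COUNTEREXAMPLES

In both constructions, the joint gradient $\boldsymbol g_t$ is zero at every round. The learner therefore stays at $x_t=0$, and we compare it with $x=1$ in (1). Since OJGD is deterministic, losses described in terms of $\boldsymbol\lambda_t$ can be fixed before play.

### A.1 PROOF OF PROPOSITION 1

*Proof.* Let $\boldsymbol w\in\mathbb R^p$ have its first $p/2$ entries equal to $1$ and the others equal to $-1$. Put $\sigma=1$ in the first $T/2$ rounds and $\sigma=-1$ in the rest. Define

$$\boldsymbol F_t(x)=\begin{cases}\sigma\boldsymbol w,&\boldsymbol\lambda_t\neq(\boldsymbol e+\sigma\boldsymbol w)/p\quad\text{(a moving round)},\\[2pt] \frac34\sigma\boldsymbol w-\frac x8(\boldsymbol e-\sigma\boldsymbol w),&\boldsymbol\lambda_t=(\boldsymbol e+\sigma\boldsymbol w)/p\quad\text{(a holding round)}.\end{cases}$$

All values and slopes lie in $[-1,1]$. The joint gradient vanishes because the first loss is constant and $(\boldsymbol e+\sigma\boldsymbol w)^\top(\boldsymbol e-\sigma\boldsymbol w)=0$.

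By uniqueness and symmetry, the projection of $(\boldsymbol e+m\boldsymbol w)/p$ onto $\Lambda$ is constant on each half of the coordinates. It is therefore obtained by clipping $m$ to $[-1,1]$. By induction, $\boldsymbol\lambda_t=(\boldsymbol e+m_t\boldsymbol w)/p$ and $\Delta_t=-\operatorname{sgn}(m_t)\boldsymbol w/\sqrt p$, where $m_1=0$ and

$$m_{t+1}=\Pi_{[-1,1]}\left(m_t+\frac2{\sqrt t}\Big(\sigma b_t-\operatorname{sgn}(m_t)\frac{t^\tau}{\sqrt p}\Big)\right).$$

Here $b_t=1$ in a moving round and $b_t=3/4$ in a holding round.

The choice of $p$ gives $t^\tau/\sqrt p\leqslant1/\sqrt2<3/4$. Hence a holding round leaves $m_{t+1}=\sigma$. A moving round either reaches $\sigma$ or advances toward it by at least $(2-\sqrt2)/\sqrt T>1/(2\sqrt T)$. Each half of the game thus contains at most $4\sqrt T$ moving rounds.

A moving round contributes nothing to $\sum_t(\boldsymbol F_t(0)-\boldsymbol F_t(1))$. A holding round contributes $1/4$ to each coordinate with $w^i=-\sigma$, and $0$ to the others. Every coordinate of the sum is therefore at least $\frac14(T/2-4\sqrt T)$, which proves the lower bound on $R_T$.

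Finally, $\sum_{t\leqslant T}t^{-1/2}\leqslant2\sqrt T$ and $p\leqslant4T^{2\tau}$ give

$$U_T\leqslant\tfrac32\sqrt T+\tfrac{\sqrt2}4p\sqrt T+8T^{1/2+2\tau}\leqslant11\,T^{1/2+2\tau}.\qquad\square$$

### A.2 PROOF OF PROPOSITION 2

*Proof.* Take $D=1$, $G=2$, $\eta_t^p=1/(2\sqrt t)$, $\eta_1^d=1$, and $\eta_t^d=1/N$ for $t\geqslant2$. Then $P_T\leqslant3\sqrt T$ and $\sum_t\eta_t^d=3$, which gives the bound on $U_T$.

Write $\boldsymbol\lambda_t=(1-m_t,m_t)$. We have $\alpha_t\Delta_t=(1,-1)$ when $m_t>0$, and $\Delta_t=\boldsymbol0$ when $m_t=0$. Adding a multiple of $\boldsymbol e$ to a vector does not change its projection onto $\Lambda$. The losses come in three stages.

**1) Round $1$.** Let $\boldsymbol F_1(x)=(-1,1)$. Then $m_2=1$.

**2) Rounds $2,\dots,N+1$.** Let $\boldsymbol F_t(x)=(1-x)(2m_t-1)\boldsymbol e+x(-1,1)$. Its slope $(-2m_t,\,2-2m_t)$ is orthogonal to $\boldsymbol\lambda_t$, and $\boldsymbol F_t(0)$ is a multiple of $\boldsymbol e$. Hence $m_{t+1}=m_t-1/N$, so $m_t$ takes the values $1,(N-1)/N,\dots,1/N$, and $m_{N+2}=0$. These rounds contribute $\sum_t(2m_t,\,2m_t-2)=(N+1,\,1-N)$ to $\sum_t(\boldsymbol F_t(0)-\boldsymbol F_t(1))$.

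**3) Rounds $N+2,\dots,2N+1$.** Let $\boldsymbol F_t(x)=(1,\,1-2x)$. The slope is orthogonal to $(1,0)$ and $\boldsymbol F_t(0)=\boldsymbol e$, so neither the decision nor the weights move. These rounds contribute $(0,2N)$.

All loss values lie in $[-1,1]$ and all slopes lie in $[-2,2]$, so the required bounds hold. The total contribution is $(N+1,\,N+1)$, and (1) gives $R_T\geqslant N+1$. $\square$
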